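# Separating Feedback from Hidden Confounding in Large Generic Equilibrium Systems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Chain graphs describe the equilibria of feedback systems whose local mechanisms are finely tuned to each other. We ask what an equilibrium reveals when the mechanisms are generic and most variables may be hidden. The variables have finite state spaces and change one at a time in continuous time. The observed variables lie in one sufficiently large strongly connected component, with bounded in-degree and bounded state spaces. We prove that a linear test on marginals of bounded order decides whether a set of observed variables, of at least a fixed size, has a hidden parent. If it has none, the test recovers its parents and transition rates, up to the unit of time. Conversely, suppose that the observed variables have a sufficiently remote common ancestor, which reaches every confounded variable along a hidden path. Then the tested equations are the only equality constraints on the observed distribution, and the confounded mechanisms are not identifiable. The network sizes needed in the proofs are very large.

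KEYWORDS: Causal discovery; chain graph; equilibrium distribution; feedback system; generic identifiability; hidden variable.

## 1 Introduction

An association between two variables may come from a direct effect, from feedback, or from an unmeasured common cause. For directed acyclic graphs, the methods that separate direct effects from confounding rest on conditional independence (Spirtes *et al.* 1995; Richardson and Spirtes 2002), and the equality constraints on discrete marginals are completely known (Evans 2018).

Lauritzen and Richardson (2002) interpreted chain graphs as equilibria of dynamic systems with feedback, and derived an intervention formula from this interpretation. Their construction needs local update rules that are conditional distributions of a single joint law, or are balanced in a similar way. They ended by asking how the equilibrium is related to the update rules when these are inconsistent. The question matters for applications to social networks, where a single cross-section is often all that is recorded (Ogburn *et al.* 2020).

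Several authors have studied the recovery of dynamics from an equilibrium. The moment equations used below appear in Hansen and Scheinkman (1995). Dettmer *et al.* (2016) used such equations for asymmetric Ising models. Bairey *et al.* (2020) applied them to patches of an open quantum system. Their method is the closest to ours, and they supported uniqueness of its solution by parameter counts and simulation. Wittenstein *et al.* (2022) recovered the rate function of one component of a partly observed network, given the variables on which it depends. For diffusions there are identifiability theorems for linear drifts (Dettling *et al.* 2023; Recke and Hansen 2026), including some with latent variables (Vicente and Salehkaleybar 2026), and for nonparametric drifts on a given graph without two-cycles (Schwank and Drton 2026).

Here the graph is unknown, the rates have no parametric form, and it is not known which variables have hidden parents. We show that, in a large sparse feedback component with generic rates, hidden parents are detected and unconfounded mechanisms are recovered, provided there are enough unconfounded variables. We also give a graphical condition under which the observed distribution satisfies no further equations. The main idea is that a long chain of ancestors acts on the observed variables like an arbitrary experiment.

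Section 3 states the results. Section 4 establishes this property of remote ancestors, and Section 5 uses it to prove identifiability.

## 2 Basic Concepts and Notation

Let $\mathcal G$ be a finite directed graph on $V$ without loops. Directed cycles, including those of length two, are allowed. An *out-tree* is a tree whose edges point away from its root.

Vertex $v$ has state space $\mathcal X_v=\{0,\dots,q_v-1\}$, with $q_v\ge2$. We write $F(A)$ for the real functions of $x_A$, and $x^{v\leftarrow j}$ for the configuration $x$ with $x_v$ replaced by $j$.

A *mechanism* for $v$ is an operator

$$L_vf(x)=\sum_{j\ne x_v}c_v(x_v,j;x_{\mathrm{pa}(v)})\{f(x^{v\leftarrow j})-f(x)\}. \tag{1}$$

Put $L_W=\sum_{v\in W}L_v$ and $L=L_V$. With positive rates $c_v$, the operator $L$ generates a continuous time Bayesian network (Nodelman *et al.* 2002). It has a unique equilibrium $\mu$, with marginals $\mu_A$. An intervention fixes some variables and deletes their mechanisms.

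A property holds for *generic* rates if it holds outside the zero set of a non-zero polynomial in the rates. The equilibrium is a rational function of the rates, and is regular at any non-negative rates for which it is unique. Hence a lower bound on the rank of a matrix built polynomially from the rates and $\mu$ holds generically once it holds at one such point.

Operators act on signed measures from the right. A measure $\kappa$ is *cyclic* for $L$ if $\kappa,\kappa L,\kappa L^2,\dots$ span all signed measures. When $L$ has distinct eigenvalues, this holds exactly when $\kappa(R)\neq0$ for every eigenfunction $R$ (Hautus 1969).

Given a set $O$ of observed variables, we call $v\in O$ *unconfounded* if $\mathrm{pa}(v)\subseteq O$, and *confounded* otherwise. The set of unconfounded variables is denoted by $C$.

## 3 Balance Equations and their Causal Content

### 3.1 Identification

A *candidate* on $W$ is a sum $L'=\sum_{v\in W}L'_v$ of operators of the form (1). It has its own parent sets, and its rates may be any real numbers. It is *balanced* if

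$$\mu(L'f)=0\quad\text{for all } f\in F(W). \tag{2}$$

These equations are linear in the candidate rates. Their coefficients involve only the marginal of $W$ and its candidate parents. Since $Lf=L_Wf$ for $f\in F(W)$, the true mechanisms are balanced.

**Theorem 1** *For all $d\ge1$ and $q\ge2$ there are integers $m$ and $n_0$ with the following property. Let $S$ be a strongly connected component of $\mathcal G$ with $|S|\ge n_0$, in which each vertex has at most $q$ states and at most $d$ parents in $S$. For generic rates, if $W\subseteq S$, $|W|\ge m$, and $L'$ is a balanced candidate on $W$ whose parent sets lie in $S$ and have size at most $d$, then $L'=cL_W$ for a constant $c$.*

Nothing is assumed about the graph outside $S$. The proof gives $m=O(d^3\log(dq))$, while $n_0$ is doubly exponential in a polynomial of $d$ and $\log q$.

**Corollary 1** *Under the conditions of Theorem 1, let $O\subseteq S$ be observed. For generic rates:*

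*(i) A set $W\subseteq O$ with $|W|\ge m$ is contained in $C$ if and only if it has a non-zero balanced candidate whose parent sets lie in $O$ and have size at most $d$.*

*(ii) If $|C|\ge m$, the observed marginals of order at most $(d+1)m$ determine $C$, all edges into $C$, and $L_C$ up to a common factor. They also determine the equilibrium of $X_O$ under every intervention on observed variables that includes $O\setminus C$.*

**Proof** Generically each mechanism depends on all of its parents. A non-zero multiple of $L_W$ therefore involves only observed variables exactly when $W\subseteq C$, which gives (i). Thus $C$ is the union of the $m$-sets that pass the test. The factors for overlapping sets can be matched, since no $L_v$ is zero. After an intervention on $A\supseteq O\setminus C$, the variables in $O\setminus A$ form a Markov chain with generator $L_{O\setminus A}$. Its equilibrium does not depend on the factor. □

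**Corollary 2** *Under the same conditions, suppose $|O|\ge m$. For generic rates, no observed variable is conditionally independent of the remaining observed variables given $d$ or fewer of them.*

**Proof** Otherwise the Gibbs update of that variable, together with zero rates elsewhere, would be a balanced candidate on $O$ that is not a multiple of $L_O$. □

### 3.2 Completeness

The observed marginal always lies in the affine space

$$\mathcal B=\{\nu \text{ on } \mathcal X_O:\ \nu(1)=1,\ \nu(L_Cf)=0\text{ for all }f\in F(C)\}.$$

For positive rates, $L_C$ annihilates only the constants in $F(C)$. Hence $\dim\mathcal B=|\mathcal X_O|-|\mathcal X_C|$. For any $Y\subseteq V$ put

$$K(Y)=|Y|(|\mathcal X_Y|+1)+1.$$

**Theorem 2** *Suppose that a vertex $\rho$ is an ancestor of every vertex of $O$, at directed distance at least $K(O)$ from each. Suppose also that each confounded variable is reached from $\rho$ by a directed path whose other vertices are hidden. Then, at generic rates, the map from the rates of the hidden variables to $\mu_O$ is a submersion into $\mathcal B$.*

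Thus the hidden rates alone can move $\mu_O$ to any nearby solution of the balance equations, so no other polynomial identity holds for given $L_C$.

Moreover, changing the confounded mechanisms leaves $\mathcal B$ unchanged. By the implicit function theorem, any sufficiently small such change, including the addition of weak edges into $O\setminus C$, can be offset exactly by the hidden rates. These mechanisms and edges are therefore not identifiable.

## 4 Remote Ancestors as Experimenters

### 4.1 Driven forests

Let $D$ be a disjoint union of out-trees $D_1,\dots,D_p$ with roots $r_1,\dots,r_p$, and let $a\in\{0,1\}^p$ be an input. The *signal* $s_v$ received by $v$ is $a_i$ if $v=r_i$. It is $1\{x_u\neq0\}$ if $v$ has parent $u$.

*Forest rates* consist of two sets of rates for each vertex, one for each value of its signal. The generator under input $a$ has the form

$$L^a=L^0+\sum_ia_iB_i,$$

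where $B_i$ acts only on $x_{r_i}$. We write $L_i^0$ and $L_i^1$ for the two generators on $D_i$, and $\pi=\bigotimes_i\pi_i$ for the equilibrium of $L^0$.

One explicit choice will be used repeatedly. Let $Q_v$ send each state $j\ge1$ to $0$ at rate $\lambda_{vj}>0$, and let

$$J_vf(x)=\sum_{j\ge1}\{f(x^{v\leftarrow j})-f(x^{v\leftarrow0})\}.$$

Put $\lambda_{v0}=0$ and $\lambda(\sigma)=\sum_v\lambda_{v\sigma_v}$ for $\sigma\in\mathcal X_D$. Choose the $\lambda_{vj}$ so that the numbers $\lambda(\sigma)$ are distinct, and so that each positive $\lambda_{vj}$ exceeds all those of the parent of $v$. The *reference rates* are given by $L_v=Q_v+\epsilon s_vJ_v$ at non-roots and $L_v=Q_v+\delta s_vJ_v$ at roots.

**Lemma 1** *If $\epsilon>0$ and then $\delta>0$ are sufficiently small, the reference rates are non-negative and:*

*(i) every $L^a$ has distinct eigenvalues;*

*(ii) $\pi_i(J_{r_i}R)\ne0$ for every non-constant eigenfunction $R$ of $L_i^0$, so that the measures $\pi_iJ_{r_i}(L_i^0)^n$, $n\ge0$, span all measures of total mass zero;*

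*(iii) $\pi_i$ is cyclic for $L_i^1$.*

**Proof** Use the basis $e_\sigma=\prod_{v:\sigma_v\ne0}1\{x_v=\sigma_v\}$. We have $Q_ve_\sigma=-\lambda_{v\sigma_v}e_\sigma$. Also, $J_ve_\sigma=e_{\sigma^{v\leftarrow0}}$ if $\sigma_v\ne0$, and $J_ve_\sigma=0$ otherwise.

If $v$ has parent $u$, multiplication by $s_v$ leaves $e_{\sigma^{v\leftarrow0}}$ unchanged when $\sigma_u\neq0$. When $\sigma_u=0$, it sums over the non-zero values at $u$. Call each resulting passage from $\sigma$ to another index a *step*. Every step lowers $\lambda$, as does $J_{r_i}$. Hence $L^a$ is triangular with diagonal entries $-\lambda(\sigma)$, proving (i).

The eigenfunction of $L^0_i$ with leading term $e_\sigma$ is $\sum_\tau c_\tau e_\tau$. Here $c_\tau$ is the sum, over sequences of steps $\sigma=\tau_0,\dots,\tau_n=\tau$, of

$$(-\epsilon)^n\prod_{j=1}^n\{\lambda(\sigma)-\lambda(\tau_j)\}^{-1}.$$

Since $\pi_i$ is the point mass at zero, $\pi_i(J_{r_i}R)$ is the sum of the $c_\tau$ over those $\tau$ whose only non-zero entry is at $r_i$. Some such $\tau$ can be reached from every $\sigma\ne0$. The shortest sequences all contribute with the same sign, and they dominate for small $\epsilon$. This proves (ii).

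Finally, $\pi_iL_i^1=\delta\pi_iJ_{r_i}$, and the spanning property in (ii) persists when $L_i^0$ is replaced by the nearby $L_i^1$. As $\pi_i$ has mass one, (iii) follows. □

Properties (i) and (iii) therefore hold for generic forest rates.

### 4.2 The marginals produced by a deep tree

Let $Y\subseteq V$ and $N=|\mathcal X_Y|$. A *deep tree* for $Y$ is an out-tree $\mathcal T\subseteq\mathcal G$ that contains $Y$, has all its leaves in $Y$, and has every vertex of $Y$ at depth at least $K(Y)$.

At depths below $K(Y)$, the number of vertices per level is non-decreasing and at most $|Y|$. It is therefore constant on some $N+1$ consecutive levels among $1,\dots,K(Y)-1$. On these levels $\mathcal T$ consists of $p\le|Y|$ disjoint paths

$$z_{i1}\to\cdots\to z_{iN}\to r_i.$$

Let $D=Y\cup\{r_1,\dots,r_p\}$. Make $D$ a driven forest by joining each vertex of $Y$ to its nearest proper ancestor in $D$. Forest rates then define mechanisms in $\mathcal G$, in which each vertex of $D$ reads its signal from its parent in $\mathcal T$. Define

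$$\mathcal C=\{L^0g:\ g\in F(D),\ B_1g=\cdots=B_pg=0\},$$

$$\mathcal H=\{\nu\text{ on }\mathcal X_Y:\ \nu(1)=1,\ \nu(f)=0\text{ for all }f\in\mathcal C\cap F(Y)\}.$$

**Proposition 1** *Fix generic forest rates on $D$, and let the rates outside $D$ vary. Every polynomial that vanishes on all the resulting marginals $\mu_Y$ vanishes on $\mathcal H$.*

**Proof** *Step 1: a pulse generator.* A polynomial that vanishes on these marginals also vanishes on their limits. Give vertices outside $\mathcal T$ no influence on $\mathcal T$. The vertices of $\mathcal T\setminus D$ use the states $0$ (off) and $1$ (on), and leave any other state for $0$ at rate $\Lambda$. Their remaining rates are as follows.

- The root turns on at rate $t$ and off at rate $\Lambda'$.
- The vertex $z_{in}$ turns on at rate $\Lambda$ when its parent is on. It turns off at rate $1/u_{in}$ when its parent is off.
- Every other vertex copies, at rate $\Lambda$, the indicator that its parent is non-zero.

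All unspecified rates tend to zero. We then let $\Lambda\to\infty$, and finally $\Lambda'\to\infty$.

By Lemma 3 of the appendix, the limit is the unique equilibrium $\mu_{t,u}$ of the following chain. There are counters $\zeta_i\in\{0,\dots,N\}$, which are all reset to $N$ together at rate $t$. Between resets they count down independently. Counter $i$ reaches zero after a time

$$S_i=\sum_{n=1}^Nu_{in}E_{in},$$

where the $E_{in}$ are independent standard exponentials. The forest receives the inputs $a_i=1\{\zeta_i>0\}$.

Stationarity shows that the $Y$-marginal of $\mu_{t,u}$ lies in $\mathcal H$. It suffices to show that these marginals fill an open subset of $\mathcal H$.

*Step 2: rare pulses.* Let $\mathbf L$ be the generator of $(\zeta,X_D)$ when $t=0$. Its unique equilibrium has $\zeta=0$ and $X_D\sim\pi$. For $f\in F(Y)$ put

$$\Gamma_f(\zeta,x)=\int_0^\infty \mathbf E_{\zeta,x}\{f(X_s)-\pi(f)\}\,ds,$$

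so that $\mathbf L\Gamma_f=\pi(f)-f$. Stationarity of $\mu_{t,u}$, applied to $\Gamma_f$, gives

$$\mu_{t,u}(f)=\pi(f)+t\,\eta_u(f)+O(t^2),\qquad \eta_u(f)=\pi\{\Gamma_f((N,\dots,N),\cdot)\}.$$

The expansion is analytic in $(t,u)$. So it is enough to find $u$ at which every $f\in F(Y)$ with $\nabla_u\eta_u(f)=0$ satisfies $f-\pi(f)\in\mathcal C$. For small $t$, the derivative of the marginal with respect to $u$ then has rank $\dim\mathcal H$.

Let $H_i(T)$ be the value that $\eta_u$ would take if pulse $i$ had the fixed length $T$, the other pulses remaining random. Then $\eta_u=\mathbf E H_i(S_i)$. Let $P_T$ be the law at time $T$ of the other counters and of $X_D$, when $a_i$ is held at one. With $\Gamma_f$ evaluated at $\zeta_i=0$, we have

$$H_i(T)(f)=\int_0^TP_s\{f-\pi(f)\}\,ds+P_T(\Gamma_f),$$

and hence $H_i'(T)(f)=P_T(B_i\Gamma_f)$.

Apply Lemma 4 of the appendix to each $H_i$, and use Fubini's theorem. For almost every $u$, the condition $\nabla_u\eta_u(f)=0$ implies

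$$P_T(B_i\Gamma_f)=0\quad\text{for all } i \text{ and all } T\ge0. \tag{3}$$

*Step 3: short pulses.* Fix $i$. Let $L^{(i)}=L^0+B_i$, and take $c>\|L^{(i)}\|$. For small $u$ define

$$\kappa_j=\mathbf E\big(\pi_je^{S_jL_j^1}e^{-S_jL_j^0}\big)\quad(j\ne i),\qquad \kappa=\pi_i\otimes\bigotimes_{j\neq i}\kappa_j .$$

Given $S_j\le T$, tree $j$ has conditional law $\pi_je^{S_jL_j^1}e^{(T-S_j)L_j^0}$ at time $T$. For sufficiently small $u$, the variables $S_j$ have exponential moments of any prescribed order. Hence $P_T$ differs by $O(e^{-cT})$ from the measure $\kappa e^{TL^{(i)}}$ placed at zero counters.

Put $g=\Gamma_f(0,\cdot)$. By (3),

$$\kappa e^{TL^{(i)}}B_ig=O(e^{-cT}).$$

The left side is a sum of exponentials whose exponents have modulus less than $c$, so it vanishes identically.

We claim that $\kappa$ is cyclic for $L^{(i)}$ for almost every small $u$. The eigenvalues of $L^{(i)}$ are distinct, so its eigenfunctions are products over the trees. The factor for tree $i$ has non-zero $\pi_i$-mean, since $\pi_i$ is cyclic for $L_i^1$.

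For $j\ne i$, let $L_j^0R=\gamma R$ with $R\neq0$. Then $\kappa_j(R)=\mathbf E\phi(S_j)$, where $\phi(s)=e^{-\gamma s}\pi_je^{sL_j^1}R$. Cyclicity of $\pi_j$ shows that $\phi$ is not identically zero. By the expansion (8) in the appendix, $\kappa_j(R)$ is then a non-zero power series in $u$. This proves the claim.

It follows that $B_ig=0$ for every $i$. Since $L^0g=\pi(f)-f$, we obtain $f-\pi(f)\in\mathcal C$. □

### 4.3 Proof of Theorem 2

Grow an out-tree from $\rho$ through hidden vertices, and attach each confounded variable to a hidden parent in it. Every vertex of $C$ can be reached from $O\setminus C$ by a path that continues inside $C$. We may therefore attach $C$ using observed vertices only. After pruning hidden leaves we have a deep tree for $O$. In its forest, the children of the roots are exactly the confounded variables.

Generic forest rates have two further properties.

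- The operator $B_i$ annihilates only constants in $F(r_i)$.
- For each child of $r_i$, take the difference between its mechanisms at signals one and zero. The sum of these differences annihilates only the constants among functions of those children.

Both are rank conditions, and both hold when the rates at signal one exceed those at signal zero.

Now let $L^0g\in\mathcal C\cap F(O)$, with all $B_ig=0$. By the first property, $g$ does not depend on the roots. Neither does $L^0g$. Comparing its values at $x_{r_i}=0$ and $x_{r_i}=1$, the second property shows that $g$ does not depend on the children of $r_i$. Thus $g\in F(C)$, and $\mathcal H=\mathcal B$.

By Proposition 1, for these observed mechanisms the marginals are Zariski dense in $\mathcal B$. Hence the derivative of $\mu_O$ with respect to the hidden rates has rank $\dim\mathcal B$ somewhere. Its entries are rational in all the rates, and $\dim\mathcal B$ is constant. It therefore has this rank generically. □

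## 5 Identification of Mechanisms

### 5.1 A special system

Put $k=2d$. Choose an integer $l$ such that the numbers

$$m=2l(k+2)(2k+1)+2k+2,\qquad w=(k+1)m,$$

$$R_1=mq^{k+2},\qquad R_2=(3wq)^{k+3}$$

satisfy

$$2^{l-2}>2R_1+R_2. \tag{4}$$

This is possible with $l=O(k\log(kq))$. Let $K=w(q^w+1)+1$ and $n_0=w(d+1)^K+1$.

A balanced candidate restricts to a balanced candidate on any subset of $W$, and the constants for overlapping subsets must agree. So we may assume $|W|=m$. There are finitely many choices of $W$ and of the candidate parent sets, and we fix one.

Enlarge each candidate parent set to include the true parents in $S$. It then has size at most $k$. Let $\mathcal A$ be the vector space of candidates with these parent sets, so that $\dim\mathcal A\le R_1$. Let $Y$ consist of $W$ and these parents, so that $|Y|\le w$.

Fewer than $n_0$ vertices of $S$ have a directed path of length less than $K$ into $Y$. Any other vertex of $S$ is the root of a deep tree for $Y$ within $S$. Let $D$ be the associated forest.

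Choose $\alpha,\alpha'\in W$ with the two smallest depths in $D$. Let $P$ consist of these two vertices and their ancestors in $D$. Then $P\cap W=\{\alpha,\alpha'\}$.

A directed graph of in-degree at most $k$ can be properly coloured with $2k+1$ colours. We can therefore choose disjoint sets $M_1,\dots,M_{k+2}\subseteq W\setminus P$, each of size $2l$, such that no vertex of their union is a candidate parent of another, or of $\alpha$ or $\alpha'$. We call these sets *clocks*.

Define the *special rates* as follows. On $P$ use the reference rates of Lemma 1. Each $v\in D\setminus P$ ignores its signal and is resampled uniformly at a rate $\lambda_v>0$. On each clock these rates are

$$1,1,2,2,4,4,\dots,2^{l-1},2^{l-1}.$$

Let $F^+(A)$ denote the functions of $(a,x_A)$. Until Section 5.3, $L$ denotes the special generator acting on $F^+(D)$, with the inputs held fixed. In $F(D)$ it annihilates only constants.

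For a clock $M$, put $D'=D\setminus M$. Let $\mathcal F\subseteq F^+(D')$ be the span of the functions that depend on at most $k+3$ coordinates. There are at most $3w$ coordinates, so $\dim\mathcal F\le R_2$. The space $\mathcal F$ is invariant under $L$, because $s_vJ_v$ removes the coordinate $v$ and introduces at most one other.

**Lemma 2** *If $f\in\mathcal F$ belongs to $(L-t)F(D')$ for at least $R_2$ distinct values $t>0$, then $f\in F(D'\setminus P)$.*

**Proof** The operator $L-t$ is invertible for $t>0$. Modulo $F(D')$, the vector $(L-t)^{-1}f$ is a rational function of $t$ whose numerator has degree less than $R_2$. It therefore vanishes identically. Expansion at infinity gives $L^nf\in F(D')$ for all $n\ge0$. The span of these functions is thus invariant under $L^0$ and annihilated by every $B_i$.

Integrate this span against any left eigenvector of the generator on $D'\setminus P$. The result is a subspace of $F(P)$ with the same two properties. It is spanned by eigenfunctions, and these are constant by Lemma 1(ii). The left eigenvectors form a basis, so $f$ does not depend on $x_P$. □

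### 5.2 A false candidate violates many equations

**Proposition 2** *If $L'\in\mathcal A$ is not a multiple of the special $L_W$, then the map*

$$F(W)\longrightarrow F^+(D)/LF(D),\qquad f\longmapsto L'f,$$

*has rank greater than $R_1$.*

**Proof** Suppose that the rank is at most $R_1$. Fix $v^*\in W$, and put $U=\{\alpha,\alpha',v^*\}$. Choose a clock $M$ that contains neither $v^*$ nor any of its candidate parents.

For $v\in M$, take $\chi_v\in F(v)$ with mean zero and variance one under the uniform law. For $\tau\subseteq M$ put $\chi_\tau=\prod_{v\in\tau}\chi_v$ and $\lambda(\tau)=\sum_{v\in\tau}\lambda_v$. Let $E_\tau g$ be the uniform average of $\chi_\tau g$ over $x_M$. The clock is isolated in the special system, so

$$E_\tau Lg=\{L-\lambda(\tau)\}E_\tau g. \tag{5}$$

Let $\beta_v$ be the uniform average of $\chi_vL'_v\chi_v$ over $x_v$. It is a function of the candidate parents of $v$, which lie in $D'$. Put $\beta(\tau)=\sum_{v\in\tau}\beta_v$.

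For $f\in F(U)$, the function $L'(f\chi_\tau)$ depends on $x_M$ only through $x_\tau$. It is therefore annihilated by $E_{\tau'}$ unless $\tau'\subseteq\tau$, and

$$E_\tau L'(f\chi_\tau)=L'f+f\beta(\tau).$$

Call $\tau$ *good* if

$$L'f+f\beta(\tau)\in\{L-\lambda(\tau)\}F(D')\quad\text{for all } f\in F(U). \tag{6}$$

For each $\tau$ that is not good, choose $f_\tau$ violating (6). The functions $L'(f_\tau\chi_\tau)$ are linearly independent modulo $LF(D)$. To see this, take a maximal $\tau$ occurring in a supposed relation, apply $E_\tau$, and use (5). Consequently all but at most $R_1$ subsets of $M$ are good.

Write $v_j,v_j'$ for the two clock vertices with rate $2^j$. Let $(A,A')$ be either $(\{v_j\},\{v'_j\})$ or $(\{v_j,v_j'\},\{v_{j+1}\})$, so that $\lambda(A)=\lambda(A')$. The subsets $\tau$ of $\{v_i:i\ne j,j+1\}$ have distinct values of $\lambda(\tau)$, and there are at least $2^{l-2}$ of them. By (4), both $\tau\cup A$ and $\tau\cup A'$ are good for more than $R_2$ of these subsets.

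Subtract the two instances of (6) and apply Lemma 2. This gives

$$f\{\beta(A)-\beta(A')\}\in F(D'\setminus P)\quad\text{for all } f\in F(U).$$

Taking first $f=1$ and then a non-constant function of $x_\alpha$ shows that $\beta(A)=\beta(A')$. By induction, $\beta_v=\lambda_v\beta$ on $M$, where $\beta=\beta_{v_0}$.

For good $\tau$, with $t=\lambda(\tau)$, we now have $L'f+t\beta f\in(L-t)F(D')$. Adding $(L-t)(\beta f)$ shows that

$$\Delta f:=L'f+L(\beta f)$$

belongs to $(L-t)F(D')$. This function lies in $\mathcal F$ and does not involve $t$. By (4) and Lemma 2,

$$\Delta f\in F(D'\setminus P)\quad\text{for all } f\in F(U). \tag{7}$$

The operator $\Delta$ moves one coordinate at a time. So, for functions $f$ and $g$ of two different single variables,

$$\Delta(fg)=f\Delta g+g\Delta f-fg\,\Delta1.$$

Take non-constant $f\in F(\alpha)$ and $g\in F(\alpha')$. The functions $1,f,g,fg$ are linearly independent, and by (7) their coefficients in this identity do not depend on $x_P$. Hence $\Delta1=\Delta f=\Delta g=0$. In particular $L\beta=0$, so $\beta$ is constant and $\Delta=L'+\beta L$.

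If $v^*\notin\{\alpha,\alpha'\}$, take instead $g\in F(v^*)$. The identity becomes $\Delta(fg)=f\Delta g$, and (7) forces $\Delta g=0$.

Thus $L'_v=-\beta L_v$ for every $v\in U$. The equation at $\alpha$ shows that $\beta$ does not depend on the choice of $v^*$. Therefore $L'=-\beta L_W$. □

### 5.3 Proof of Theorem 1

*At most one balanced direction.* Let $\mathcal L$ be the space of signed measures on $\{0,1\}^p\times\mathcal X_D$ that annihilate $LF(D)$, at the special rates. We count dimensions, in the manner of Sontag (2002).

By Proposition 2, each $L'\in\mathcal A$ that is not a multiple of $L_W$ is balanced only on a subspace of $\mathcal L$ of codimension greater than $R_1$. Since $\dim\mathcal A\le R_1$, the union of these subspaces is a semialgebraic set of dimension less than $\dim\mathcal L$. The space $\mathcal L$ contains a probability measure, so we can choose $\xi\in\mathcal L$ of mass one outside this union. Let $\nu$ be its $Y$-marginal. The candidates balanced for $\nu$ form a space of dimension at most one.

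The map $g\mapsto Lg$ has constant rank near the special rates. Hence $\xi$ is a limit of measures of mass one in the corresponding spaces $\mathcal L$ for generic forest rates. The $Y$-marginals of those measures lie in the corresponding spaces $\mathcal H$. By Proposition 1, every polynomial that vanishes on all marginals $\mu_Y$ of systems on $\mathcal G$ also vanishes at $\nu$.

The existence of two independent balanced candidates is expressed by the vanishing of certain minors. One of them is non-zero at $\nu$, and hence at some $\mu_Y$. So, for generic rates on $\mathcal G$, the balanced candidates in $\mathcal A$ form a space of dimension at most one.

If all parents of $W$ lie in $S$, this space contains the true $L_W$, and the theorem follows.

*A parent outside $S$.* Suppose now that $v\in W$ has a parent $h\notin S$. It suffices to exhibit rates at which no non-zero candidate in $\mathcal A$ is balanced.

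Consider first the subgraph on $S$ alone, with generator $L$ and equilibrium $\mu$. For generic rates on this subgraph, two properties hold.

- The balanced candidates are exactly the multiples of $L_W$, by the preceding argument.
- The measures $\mu J_vL^n$, $n\geq 0$, span all measures of mass zero. This follows from Lemma 1(ii), applied to a spanning out-tree of $S$ rooted at $v$.

Fix such rates. The measures $\mu J_v(\lambda-L)^{-1}$, $\lambda>0$, then also span all measures of mass zero. On $F(W)$, the operator $J_v$ has rank at least $2^{m-1}$. Hence the functionals

$$\omega_\lambda(f)=\mu J_v(\lambda-L)^{-1}J_vf,\qquad f\in F(W),$$

span a space of dimension at least $2^{m-1}-1>R_1$. Choose $\lambda$ such that $\omega_\lambda$ is not of the form $f\mapsto\mu(L'f)$ with $L'\in\mathcal A$.

Let $h$ be resampled uniformly at rate $\lambda$, and let $\chi\in F(h)$ have mean zero and variance one. Replace $L_v$ by $L_v+\epsilon\chi J_v$, and give other vertices outside $S$ no influence on $S$. In equilibrium, put $\mu_\epsilon(f)=\mathbf Ef$ and $\psi_\epsilon(f)=\mathbf E(\chi f)$ for $f\in F(S)$. Stationarity, applied to $\chi f$ and to $f$, gives

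$$\psi_\epsilon=\epsilon\,\mu J_v(\lambda-L)^{-1}+O(\epsilon^2),\qquad \mu_\epsilon L=-\epsilon\,\psi_\epsilon J_v.$$

Thus $\epsilon^{-2}\mu_\epsilon L_W\to-\omega_\lambda$ on $F(W)$. On a complement of $L_W$ in $\mathcal A$, the map $L'\mapsto\mu_\epsilon L'$ converges to the injective map $L'\mapsto\mu L'$, whose range does not contain $\omega_\lambda$. Therefore $L'\mapsto\mu_\epsilon L'$ is injective on all of $\mathcal A$ for small $\epsilon\ne0$. □

## 6 Discussion

### 6.1 Chain graphs as exceptional systems

Under Gibbs dynamics each mechanism is balanced on its own. The update speeds can be changed separately without affecting the equilibrium, and clamping a variable agrees with conditioning on it.

The systems of Theorem 1 behave differently. Their mechanisms are balanced only jointly, and at the correct relative speeds. By Corollary 2, when at least $m$ variables are observed, their law is not Markov with respect to any chain graph whose moral graph has a vertex of degree at most $d$. Causal information is nevertheless present. The interventions of Corollary 1 are evaluated by recovering the mechanisms from (2), deleting those of the clamped variables, and solving for the new equilibrium.

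### 6.2 Testing for confounding

Genericity is required only of the true system. A rival explanation may have specially chosen rates and hidden variables of its own. If it declares at least $m$ observed variables to be unconfounded, with at most $d$ parents each, then its mechanisms for them satisfy (2). Under the conditions of Theorem 1, they are the true mechanisms up to scale.

For fixed $d$ and $q$, the search in Corollary 1 involves polynomially many linear systems, each of bounded size.

### 6.3 Limitations

The results concern population distributions. They give no bounds on conditioning or sample size, and estimation must become difficult near the exceptional set. The bound on $n_0$ is far too large for practical use, although the conclusion for a particular graph can be checked by rank computations at a single parameter value.

The hidden variables considered here evolve in time. Static hidden classes and sample selection are not treated. We also leave open a complete description of the constraints when some hidden parents cannot be reached from a remote ancestor along hidden paths.

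## Appendix: Fast Transitions and Waiting Times

The first lemma is the standard reduction of a Markov chain with two time scales.

**Lemma 3** *Let $A$ and $B$ be generators on a finite set, and suppose that the $A$-chain almost surely reaches an absorbing state. As $\Lambda\to\infty$, every limit of equilibria of $\Lambda A+B$ is an equilibrium of the chain on the absorbing states in which each $B$-transition is followed by instantaneous absorption.*

**Proof** A limit $\mu$ satisfies $\mu A=0$, so it is carried by the absorbing states. Any function on these states extends, by its expected value at absorption, to a function $f$ with $Af=0$. Each equilibrium of $\Lambda A+B$ annihilates $Bf$, and hence so does $\mu$. These are the stationarity equations of the reduced chain. □

Let $S=\sum_{n=1}^Nu_nE_n$, with independent standard exponentials $E_n$. Since $\mathbf Ee^{sS}=\prod_n(1-u_ns)^{-1}$, we have $\mathbf ES^k=k!\,h_k(u)$, where $h_k$ is the complete homogeneous symmetric polynomial of degree $k$. So, for an exponential polynomial $\phi$ and small $u$,

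$$\mathbf E\phi(S)=\sum_{k\ge0}\phi^{(k)}(0)\,h_k(u). \tag{8}$$

**Lemma 4** *Let $H:[0,\infty)\to\mathbb R^N$ have components that are exponential polynomials of at most polynomial growth. For almost every $u\in(0,\infty)^N$, the derivative of $u\mapsto\mathbf EH(S)$ has range $\operatorname{span}\{H'(T):T\ge0\}$.*

**Proof** The range is contained in this span, whose dimension we call $r$. The map is rational in $u$, so it suffices to find an $r\times r$ Jacobian minor that is not identically zero.

The components of $H-H(0)$ span a space of dimension $r$. It has a basis of the form $T^{k_j}/k_j!+O(T^{k_j+1})$, with $1\le k_1<\cdots<k_r$. Set $u_{r+1}=\cdots=u_N=0$. By (8), the term of lowest possible degree in the corresponding Jacobian is

$$\det(\partial h_{k_j}/\partial u_n)_{j,n\le r}.$$

Put $\Pi(s)=\prod_{n\le r}(1-u_ns)$. Then $\partial h_k/\partial u_n$ is the coefficient of $s^k$ in

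$$\frac{s}{\Pi(s)^2}\cdot\frac{\Pi(s)}{1-u_ns}.$$

For distinct positive $u_n$, the polynomials $\Pi(s)/(1-u_ns)$ form a basis of the polynomials of degree less than $r$. The determinant is therefore a non-zero multiple of

$$\det\{h_{k_j-n}(u_1,\dots,u_r,u_1,\dots,u_r)\}_{j,n\le r}.$$

The Jacobi–Trudi identity states that $\det(h_{\gamma_i-i+j})$ is the Schur polynomial of the partition $\gamma$ (Macdonald 1995, Section I.3). Reversing rows and columns identifies our determinant with the Schur polynomial of $(k_r-r,\dots,k_1-1)$ in $2r$ variables. That polynomial is non-zero and has non-negative coefficients, so it is positive at positive arguments. □
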